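\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{cons}[theo]{Construction}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Fluctuating Shark Fin -- Limit Laws of the Filtered Derivative for Point Processes in Case of Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple filter test searches for rate changes in a renewal process by means of a filtered derivative $G$ with locally estimated scaling. For one change point and one window size, Messer and Schneider stated the approximation
\[ G\sim\Delta\cdot(\Lambda+L), \]
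with a deterministic distortion $\Delta$, the shark fin function $\Lambda$ and a Gaussian process $L$. We show that a term is missing whenever the rate changes by a fixed amount. Under fourth moments we prove
\[ G\sim\Delta\cdot(\Lambda+L+K) \]
with an explicit Gaussian process $K$. This holds jointly in time and window size, and a window may contain a growing number of change points. For square integrable life times we then give necessary and sufficient conditions for $G$ to have a nondegenerate limit under any centering and scaling. Each such limit is Gaussian or stable, and only the Gaussian ones are attained in Skorokhod topology. Finally, we determine exactly when the maximizer of $|G|$ is consistent for the change point. A coefficient of variation of at most $2$ suffices, and this constant is optimal.
\end{abstract}

\section{Introduction}
Many methods of change point detection compare the data in two adjacent moving windows, see e.g.\ \citet{Bertrand2000} and \citet{Eichinger2018}. For renewal processes, which are common models of neuronal spike trains, such filtered derivatives were studied by \citet{Steinebach1995}. They underlie the multiple filter test of \citet{Messer2014}, in which a difference of event counts is divided by a local estimate $\hat s$ of its standard deviation.

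The behavior of the resulting process $G$ near a rate change is the subject of \citet{MS2017}. Their main result, Proposition 3.3, asserts that $G-\Delta\Lambda$ converges weakly to $\Delta L$ for square integrable life times. Its proof identifies the deterministic function $\Delta\Lambda$ with a random centering $m/\hat s$. The ratio of the two tends to one, but both are of order $\sqrt n$, and their difference does not vanish. Thus the argument gives a result with random centering only. Here we determine the fluctuations of $G$ itself. We obtain
\[ G\sim\Delta\cdot(\Lambda+L+K) \]
under fourth moments (Theorem \ref{gauss}), find the limits that occur without fourth moments (Theorem \ref{stable}), and show that there are no others (Theorem \ref{converse}). In particular, the limit $\Delta L$ is incorrect for every pair of life time distributions with different means. In section \ref{sect:tip} we show that the distortion can move the tip of the fin away from the change point, and we give the exact criterion.

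Later work on the alternative concerns other aspects. \citet{Kirch2023} prove localization rates for renewal processes with sublinear windows and a growing number of change points. They need only bounds on the estimated scaling near a change, because they locate changes by the unscaled statistic. For sequences of random variables, \citet{Messer2022} obtains normal limits with a random centering. In the same setting, \citet{Levajkovic2023} let time and window size vary over a triangle, as we do below. They bound the distance to the deterministic centering by a power of $n$, and show that this centering always peaks at an isolated change point. The effect of an estimated scaling is known for a single noncentral $t$-statistic, whose limit depends on the domain of attraction of the squared observations \citep{Bentkus2007,Omey2007}. The same mechanism drives section \ref{sect:fluct}. A related inconsistency of argmax estimators was found for $U$-statistics by \citet{Dehling2026}.

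\section{The Filtered Derivative Process}
\subsection{Notation and point process model}
By an RP we mean a renewal process whose i.i.d.\ life times are positive and have finite, positive variance. We fix $T>0$, observe the interval $(0,nT]$ and let $n\to\infty$.

\begin{cons}\label{model}
Let $0=c_0<\dots<c_k=T$. Let $\Phi_1,\dots,\Phi_k$ be independent RPs, where $\Phi_i$ is started at a deterministic time $\omega_i\le nc_{i-1}$ and has generic life time $\xi_i$ with mean $\mu_i$ and variance $\sigma_i^2$. Set
\[ \Phi^{(n)}:=\bigcup_{i=1}^k\Phi_i|_{(nc_{i-1},nc_i]}. \]
All ingredients may depend on $n$. We require that $\sqrt n\min_i(c_i-c_{i-1})\to\infty$, that the family of all $\xi_i^2$ (over $i$ and $n$) is uniformly integrable, and that $\inf_{i,n}\sigma_i^2>0$. The model is called fixed if $k$, the $c_i$ and the laws of the $\xi_i$ do not depend on $n$.
\end{cons}

A fixed model meets the requirements automatically. \citet{MS2017} treat the fixed model with $k=2$ and $\omega_1=\omega_2=0$. Since the $\omega_i$ are arbitrary here, $(0,nT]$ may also be a piece of a much longer recording. We write
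\[ \lambda_i:=1/\mu_i,\qquad \kappa_i:=\sigma_i^2/\mu_i^2,\qquad q_i:=\lambda_i\E[\xi_i^2]=(1+\kappa_i)/\lambda_i,\qquad v_i:=\sigma_i^2/\mu_i^3=\kappa_i\lambda_i. \]
These numbers stay in a compact subset of $(0,\infty)$, and $v_i=V(\lambda_i,q_i)$ with $V(\lambda,q):=q\lambda^2-\lambda$. Inside an integral, a parameter without index denotes the step function with the $i$th value on the section $(c_{i-1},c_i]$.

Fix any $h_0\in(0,T/2]$. The window size $h$ ranges over $[h_0,T/2]$ and the time $t$ over $\tau_h:=[h,T-h]$. We mostly suppress $(h,t)$, and $\|\cdot\|$ denotes the supremum norm. The symbols $o_P$ and $O_P$ are uniform in $(h,t)$ unless these are fixed. We write $A^{(n)}\sim B^{(n)}$ if the two processes can be realized on a common probability space with $\|A^{(n)}-B^{(n)}\|\to0$ in probability.

The window halves are $I_{le}:=(t-h,t]$ and $I_{ri}:=(t,t+h]$. For $j\in\{le,ri\}$ let $nh\hat\lambda_j$ be the number of events of $\Phi^{(n)}$ in $nI_j$. For the life times with both endpoints in $nI_j$, let $\hat\mu_j$ be the empirical mean, $\hat\sigma_j^2$ the empirical variance and $nh\hat q_j$ the sum of squares.

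\begin{defi}
Let $\hat w^2:=\hat\sigma_{le}^2/\hat\mu_{le}^3+\hat\sigma_{ri}^2/\hat\mu_{ri}^3$ and $\hat s^{(n)}:=\sqrt{nh}\,\hat w$. The filtered derivative process is
\[ G^{(n)}:=G^{(n)}_{h,t}:=\frac{nh(\hat\lambda_{ri}-\hat\lambda_{le})}{\hat s^{(n)}}, \]
with the value zero where this expression is undefined.
\end{defi}

\subsection{The filtered derivative in case of change points}
Let $\bar\lambda_j:=h^{-1}\int_{I_j}\lambda$ and $\bar q_j:=h^{-1}\int_{I_j}q$, and put
\[ d:=\bar\lambda_{ri}-\bar\lambda_{le},\qquad w^2:=\sum_jV(\bar\lambda_j,\bar q_j),\qquad m^{(n)}:=nhd,\qquad (s^{(n)})^2:=n\int_{t-h}^{t+h}v. \]
By the Cauchy--Schwarz inequality $\bar\lambda_j\bar q_j\ge1+\min_i\kappa_i$, so $w$ is bounded away from zero. The shark fin function and the distortion are
\begin{equation}\label{fin}
\Lambda^{(n)}:=\frac{m^{(n)}}{s^{(n)}},\qquad \Delta:=\frac{s^{(1)}}{\sqrt h\,w},\qquad\text{so that}\qquad \Delta\Lambda^{(n)}=\sqrt{nh}\,\frac dw.
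\end{equation}
Here $s^{(1)}:=s^{(n)}/\sqrt n$. For $k=2$ these are the functions of \citet{MS2017}, once $(\mu_1+\mu_2)^2$ in their equation (20) is read as $(\mu_1-\mu_2)^2$, in agreement with their appendix.

For pairs $x=(x_{le},x_{ri})$ and $y=(y_{le},y_{ri})$ define
\begin{equation}\label{LK}
L[x]:=\frac{x_{ri}-x_{le}}{s^{(1)}},\qquad
K[x,y]:=-\frac{d}{2w^2s^{(1)}}\sum_j\big((2\bar q_j\bar\lambda_j-1)x_j+\bar\lambda_j^2y_j\big).
\end{equation}
A process on $[0,T]$ is inserted into (\ref{LK}) through its increments over $I_{le}$ and $I_{ri}$. Let $X$ be a continuous centered Gaussian process with independent increments and $\Var X(u)=\int_0^uv$. Then $L:=L[X]$ has standard normal marginals, and for $k=2$ it is the process $L$ of \citet{MS2017}. The empirical quantities to be inserted are
\[ X_j^{(n)}:=h\sqrt n\,(\hat\lambda_j-\bar\lambda_j),\qquad Y_j^{(n)}:=h\sqrt n\,(\hat q_j-\bar q_j). \]

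\begin{prop}\label{expansion}
In Construction \ref{model} we have $X_j^{(n)}=O_P(1)$, $Y_j^{(n)}=o_P(\sqrt n)$ and
\begin{align}
h\sqrt n\,(\hat w^2-w^2)&=\sum_j\big((2\bar q_j\bar\lambda_j-1)X^{(n)}_j+\bar\lambda_j^2Y^{(n)}_j\big)+o_P(1),\label{expw}\\
G^{(n)}&=\Delta\cdot\Big(\Lambda^{(n)}+L[X^{(n)}]+(1+o_P(1))\,K[X^{(n)},Y^{(n)}]\Big)+o_P(1),\label{expG}\\
G^{(n)}-m^{(n)}/\hat s^{(n)}&\sim\Delta L.\label{random}
\end{align}
Equations (\ref{expw}) and (\ref{expG}) remain true if $\bar q_j$, $w$, $\Delta$, $K$ and $Y^{(n)}$ are computed from numbers $q_i^{(n)}$ with $\max_i|q_i^{(n)}-q_i|\to0$.
\end{prop}

The proof is in Appendix \ref{app:gauss}. Relation (\ref{random}) is the statement with random centering mentioned in the introduction, extended to the present model. Equation (\ref{expG}) displays the additional term $K$, which involves the squared life times.

\section{The Fluctuation -- Influence of the Estimated Scaling}\label{sect:fluct}
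\subsection{Finite fourth moments}
If $\E\xi_i^4<\infty$, let $\Sigma_i$ be the covariance matrix of $(1-\lambda_i\xi_i,\ \xi_i^2-q_i\xi_i)$. Its first entry is $\kappa_i$.

\begin{theo}\label{gauss}
In Construction \ref{model} let the $\xi_i^4$ be uniformly integrable. Let $(X,Y)$ be a continuous centered Gaussian process with independent increments and covariance matrix $\int_0^u\lambda\Sigma$ at time $u$. Set $L:=L[X]$ and $K:=K[X,Y]$. Then
\[ G^{(n)}\sim\Delta\cdot\big(\Lambda^{(n)}+L+K\big). \]
In particular, in a fixed model with finite fourth moments, $G^{(n)}-\Delta\Lambda^{(n)}$ converges weakly to $\Delta(L+K)$ in the Skorokhod space $D[h,T-h]$ for each $h$.
\end{theo}

For the proof see Appendix \ref{app:gauss}. Since $K$ carries the factor $d$, Theorem \ref{gauss} and Proposition \ref{expansion} show that the earlier approximation is valid for small changes.

\begin{coro}
In Construction \ref{model} we have $G^{(n)}\sim\Delta\cdot(\Lambda^{(n)}+L)$ if $\|d\|=O(n^{-1/2})$. If the $\xi_i^4$ are uniformly integrable, $\|d\|\to0$ suffices.
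\end{coro}

For fixed changes, $K$ can dominate. Let $k=2$, $t=c:=c_1$ and $U_i:=\lambda_i\xi_i-1$. At this point $\Delta=1$ and $w^2=v_1+v_2$. From the identity
\[ (2q_i\lambda_i-1)(1-\lambda_i\xi_i)+\lambda_i^2(\xi_i^2-q_i\xi_i)=U_i^2-\kappa_i-3\kappa_iU_i \]
we obtain
\begin{equation}\label{variance}
\Var(L_c+K_c)=\sum_{i=1}^2\frac{\lambda_i}{v_1+v_2}\,\E\Big[\Big((-1)^iU_i+\frac{\lambda_2-\lambda_1}{2(v_1+v_2)}\,(U_i^2-\kappa_i-3\kappa_iU_i)\Big)^2\Big].
\end{equation}
For gamma life times with a common shape $p=1/\kappa$ we have $\E U_i^3=2\kappa^2$ and $\E U_i^4=3\kappa^2+6\kappa^3$, and (\ref{variance}) equals
\[ 1+\frac{2p-1}{4}\Big(\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}\Big)^2. \]
This exceeds $\Var L_c=1$ already for Poisson processes. For $p=20$ and rates $1$ and $20$ it is about $9$.

\subsection{Infinite fourth moments}
From now on the model is fixed. Set $H_i(x):=\E[\xi_i^4\wedge x^2]$ and $H:=\sum_iH_i$. For $n\ge2$ let $b_n$ be the positive solution of $b_n^2=nH(b_n)$, and let $a_n:=b_n/\sqrt n$. Square integrability gives $H(x)=o(x)$, hence $a_n=o(\sqrt n)$. Moreover, $a_n\to\infty$ exactly if some fourth moment is infinite. For $\alpha\in[1,2]$ consider the following condition.
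\begin{itemize}
\item[$(A_\alpha)$] $H$ is unbounded and regularly varying with index $2-\alpha$, and $\pi_i:=\lim_{x\to\infty}H_i(x)/H(x)$ exists for each $i$.
\end{itemize}
For example, tails $P(\xi_i>x)=(C_i+o(1))x^{-r}$ with $C_i>0$ and $2<r<4$ give $\alpha=r/2$, and $a_n$ is of order $n^{2/r-1/2}$.

Let $S$ be a standard Brownian motion if $\alpha=2$, and otherwise the $\alpha$-stable L\'evy process with
\[ \log\E e^{\mathrm i\theta S(1)}=\frac{\alpha(2-\alpha)}2\int_0^\infty\big(e^{\mathrm i\theta y}-1-\mathrm i\theta(y\wedge1)\big)y^{-\alpha-1}\,dy. \]

\begin{theo}\label{stable}
In a fixed model assume $(A_\alpha)$ and set $Y(u):=S(\int_0^u\lambda\pi)$. Let $g^{(n)}$ be the function $\Delta\Lambda^{(n)}$ computed from $q_i^{(n)}:=\lambda_i\E[\xi_i^2\wedge b_n]$. Then
\[ a_n^{-1}\big(G^{(n)}-g^{(n)}\big)\longrightarrow\Delta K[0,Y] \]
in the sense of finite dimensional distributions in $(h,t)$. For $\alpha>1$ the same holds with $\Delta\Lambda^{(n)}$ in place of $g^{(n)}$ and $Y-\E Y$ in place of $Y$. For $\alpha=2$ we even have $a_n^{-1}(G^{(n)}-\Delta\Lambda^{(n)})\sim\Delta K[0,Y]$.
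\end{theo}

The proof is in Appendix \ref{app:stable}. In this regime $L$ does not appear in the limit at all.

\subsection{Necessity of the conditions}
\begin{theo}\label{converse}
Consider a fixed model with $k\ge2$ and $\lambda_i\ne\lambda_{i+1}$ for all $i<k$. Fix $h<\min_i(c_i-c_{i-1})$ and regard $G^{(n)}$ as a process in $t\in\tau_h$.
\begin{itemize}
\item[(a)] Let $1\le i<k$. If $G^{(n)}_{c_i}-\gamma_n$ is tight along a subsequence for some constants $\gamma_n$, then $\E\xi_i^4+\E\xi_{i+1}^4<\infty$.
\item[(b)] Let $\gamma^{(n)}$ be deterministic functions and $\beta_n>0$. Suppose that the finite dimensional distributions of $(G^{(n)}-\gamma^{(n)})/\beta_n$ converge to those of a process which is not deterministic. Then all fourth moments are finite, or $(A_\alpha)$ holds for some $\alpha\in[1,2]$.
\item[(c)] If in (b) the $\gamma^{(n)}$ are continuous and the convergence holds in the Skorokhod space $D[h,T-h]$, then all fourth moments are finite or $(A_2)$ holds.
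\item[(d)] The finite dimensional distributions of $G^{(n)}-\Delta\Lambda^{(n)}$ never converge to those of $\Delta L$.
\end{itemize}
\end{theo}

The proof is in Appendix \ref{app:converse}. By Theorems \ref{gauss} and \ref{stable}, the conditions in (b) and (c) are also sufficient for the existence of such a normalization. The obstruction in (c) is a very long life time. While it covers $nt$ it belongs to neither window half, so $G^{(n)}$ makes two large jumps in quick succession.

\section{The Tip of the Fin -- Change Point Estimation}\label{sect:tip}
The undistorted function $|\Lambda^{(n)}|$ peaks at the change point \citep[equation (12)]{MS2017}. In practice, however, one maximizes $|G^{(n)}|$, which follows the distorted fin. Consider a fixed model with $k=2$, a fixed $h$ and $c:=c_1\in[2h,T-2h]$. Assume $a:=\lambda_1/\lambda_2<1$. For a rate decrease, exchange the indices and reflect time about $c$. Let $\hat c$ be a maximizer of $|G_t^{(n)}|$ over $\tau_h$, and set
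\[ \Theta:=\frac{(1-a)^2}{a}+\Big(\frac1a+2a\Big)\kappa_1-(1-2a)\kappa_2. \]

\begin{theo}\label{tip}
\begin{itemize}
\item[(a)] If $\Theta\ge0$, then $\hat c\to c$ in probability. If $\Theta<0$, then $\hat c$ converges in probability to a point $t^*\in(c-h,c)$.
\item[(b)] If $\Theta>0$, then $n(\hat c-c)=O_P(1)$ and $\max_t|G_t^{(n)}|=G_c^{(n)}+O_P(n^{-1/2})$.
\end{itemize}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{tip}(a):} By (\ref{expG}), $G^{(n)}/\sqrt{nh}$ converges uniformly in probability to the continuous function $f:=d/w\ge0$, which vanishes for $|t-c|\ge h$. So it suffices to show that $f$ has a unique maximizer and to locate it. Write $t=c-h+xh$ with $x\in[0,1]$, and $y=1-x$. Then
\[ f^2=\frac{(\lambda_2-\lambda_1)^2x^2}{v_1+\tilde v(x)},\qquad
\tilde v(x):=V(\bar\lambda_{ri},\bar q_{ri})=\lambda_2(ay+x)(\kappa_1y^2+\kappa_{12}xy+\kappa_2x^2), \]
where $\kappa_{12}:=(1-a)^2/a+\kappa_1/a+a\kappa_2>0$. Up to a positive continuous factor, $f(c)^2-f(t)^2$ equals
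\begin{equation}\label{cubic}
v_1+\tilde v(x)-x^2(v_1+v_2)=\lambda_2\,y\,\big(2a\kappa_1y^2+(\kappa_1+3a\kappa_1+a\kappa_{12})xy+\Theta x^2\big).
\end{equation}
On $[c,c+h]$ the same calculation applies with the indices exchanged. There $a$ becomes $1/a>1$, so all three coefficients are positive. Hence $c$ is the unique maximizer if $\Theta\ge0$.

Let $\Theta<0$. Then $a<1/2$ and $\kappa_2>(1+\kappa_1)/a$, so $q_2>q_1$. The cubic $\tilde v(x)=v_1+A_1x+A_2x^2+A_3x^3$ has
\[ A_1=(q_2-q_1)\lambda_1^2+(1+2\kappa_1)(\lambda_2-\lambda_1),\qquad A_3=(q_2-q_1)(\lambda_2-\lambda_1)^2>0. \]
The derivative of $(v_1+\tilde v(x))/x^2$ has the sign of $A_3x^3-A_1x-4v_1$. This function is convex on $[0,1]$ and negative at $0$. By (\ref{cubic}) it equals $-\lambda_2\Theta>0$ at $1$. It therefore has exactly one zero $x^*\in(0,1)$, and $t^*=c-h+x^*h$ is the unique maximizer of $f$.\hfill$\Box$\\

Part (b) is proved in Appendix \ref{app:tip}. It needs only second moments, and it transfers the limit laws of $G_c^{(n)}$ from section \ref{sect:fluct} to the test statistic $\max_t|G_t^{(n)}|$.

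Clearly $\Theta>0$ for $a\ge1/2$. Since $(1-a)^2-4a(1-2a)=(1-3a)^2$, we also have $\Theta>0$ whenever $\kappa_2\le4$, that is, whenever the faster process has coefficient of variation at most $2$. This constant is optimal. For $a=1/3$ we get $3\Theta=4+11\kappa_1-\kappa_2$, which is negative for any $\kappa_2>4$ and small $\kappa_1$. Finally, for $a<1/2$ and $\kappa_2\to\infty$ the formulas for $A_1$ and $A_3$ give $x^*\to a/(1-a)$. Thus the asymptotic error of $\hat c$ can be arbitrarily close to $h$.

\section{Summary}
Near a rate change, the error of the estimated scaling is multiplied by a signal of order $\sqrt n$ and enters the limit of the filtered derivative. Under fourth moments this gives
\[ G^{(n)}\sim\Delta\cdot\big(\Lambda^{(n)}+L+K\big), \]
uniformly over windows of length at least $nh_0$, for change points whose distances are of larger order than $\sqrt n$. For fixed rate changes without fourth moments the fluctuations diverge. They have a nondegenerate rescaled limit exactly under $(A_\alpha)$. The distortion also matters for estimation, since the maximizer of $|G^{(n)}|$ is consistent exactly when $\Theta\ge0$. All results assume i.i.d.\ life times within each section.

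\appendix
\section{Appendix}
Let $e_1<e_2<\dots$ be the events of $\Phi^{(n)}$. If $e_l$ lies in section $i$, let $\eta_l$ be the life time of $\Phi_i$ that starts at $e_l$. Thus $\eta_l=e_{l+1}-e_l$ unless $e_l$ is the last event of its section. Put $\eta^*:=\max_l\eta_l$. Let $t_i(u)$ be the length of $(c_{i-1},c_i]\cap(0,u]$, and $N_i(u)$ the number of events of section $i$ up to time $nu$. Let $\zeta_i(x)$ be the life time of $\Phi_i$ that starts at or before $x$ and ends after $x$, and set
\[ \Omega_p:=\sum_i\big(\zeta_i(nc_{i-1})^p+\zeta_i(nc_i)^p\big). \]
Constants $C$ do not depend on $n$, $i$, $h$ or $t$.

\subsection{Proof of Proposition \ref{expansion} and Theorem \ref{gauss}}\label{app:gauss}
Outline: We approximate the event counts and the sums of squared life times by one martingale that runs through all sections. We then write $G^{(n)}$ as a smooth function of window sums and expand it.

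By Wald's identity and the bound $\E\xi_i^2/\mu_i$ on the mean overshoot \citep{Lorden1970}, the expected number of renewal epochs of $\Phi_i$ in any interval of length $y$ is at most $C(1+y)$. Summing over the possible indices of the covering life time, we get for $\phi\ge0$
\begin{equation}\label{cover}
\E\phi(\zeta_i(x))\le C\,\E[(1+\xi_i)\phi(\xi_i)].
\end{equation}
Since $k=o(\sqrt n)$, this gives $\Omega_1=o_P(\sqrt n)$ and $\Omega_2\le\Omega_1^2=o_P(n)$. An empty section $i$ would force $\Omega_1\ge n(c_i-c_{i-1})$. So with probability tending to one every section contains an event, and we may work on this event in pathwise estimates.

For $e_l$ in section $i$ set $z_l:=(1-\lambda_i\eta_l,\ \eta_l^2-q_i\eta_l)$, and let
\[ Z^{(n)}(u)=\big(Z^{(n)}_1(u),Z^{(n)}_2(u)\big):=n^{-1/2}\sum_{e_l\le nu}z_l. \]

\begin{lemm}\label{mart}
We have $\eta^*=o_P(\sqrt n)$, $Z_1^{(n)}\sim X$, $\|Z_2^{(n)}\|=o_P(\sqrt n)$ and, uniformly in $u$,
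\begin{equation}\label{cumul}
\sum_{e_l\le nu}(1,\eta_l^2)-n\int_0^u(\lambda,q)=\sqrt n\,Z^{(n)}(u)+o_P(\sqrt n).
\end{equation}
If the $\xi_i^4$ are uniformly integrable, then also $(\eta^*)^2+\Omega_2=o_P(\sqrt n)$ and $Z^{(n)}\sim(X,Y)$.
\end{lemm}

\noindent\textbf{Proof:} Let $\mathcal F_l$ be generated by $\eta_1,\dots,\eta_l$ and by the first event of each $\Phi_i$ after $nc_{i-1}$. The existence and position of $e_l$ are $\mathcal F_{l-1}$-measurable. Given $\mathcal F_{l-1}$, the variable $\eta_l$ has the life time law of the section of $e_l$. Hence the $z_l$, extended by zero, are martingale differences, and the number of events up to $nu$ is a stopping time.

As $\sum_i\E N_i(T)\le Cn$, we have $P(\eta^*>y)\le Cn\max_iP(\xi_i>y)$. Uniform integrability yields both claims on $\eta^*$. The claim on $\Omega_2$ follows from (\ref{cover}).

For $u>c_{i-1}$, the sum of the $\eta_l$ of section $i$ with $e_l\le nu$ equals $nt_i(u)$, plus the residual life time of $\Phi_i$ at $n(u\wedge c_i)$, minus that at $nc_{i-1}$. This proves (\ref{cumul}), with error $O(\Omega_1+\eta^*)$. Together with (\ref{cover}) and the orthogonality of martingale differences it also gives
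\begin{equation}\label{counts}
\sum_i\E|N_i(u)-n\lambda_it_i(u)|\le C\sum_i\sqrt{1+nt_i(u)}\le C\sqrt{k(k+nT)}=o(n).
\end{equation}

To bound $Z_2^{(n)}$, truncate the second coordinate of $z_l$ at a level $A$ and center both parts conditionally. The bounded part contributes $O_P(1)$ by Doob's inequality. The supremum of the other part has expectation at most $\varepsilon(A)\sqrt n$, where $\varepsilon(A)\to0$ as $A\to\infty$ by uniform integrability. Thus $\|Z_2^{(n)}\|=o_P(\sqrt n)$.

Now let the $\xi_i^4$ be uniformly integrable. Then $Z^{(n)}$ satisfies the Lindeberg condition. By (\ref{counts}), its predictable covariance at $u$ is
\[ n^{-1}\sum_iN_i(u)\Sigma_i=\int_0^u\lambda\Sigma+o_P(1). \]
The integrals are uniformly Lipschitz in $u$, so each subsequence has a further subsequence along which they converge uniformly. Under the Lindeberg condition, convergence of the predictable covariance to a continuous deterministic function implies weak convergence to the continuous Gaussian martingale with that covariance \citep[Theorem VIII.3.33]{JS2003}. Along the same subsequence, $(X,Y)$ has the same limit. Hence the Prokhorov distance between the laws of $Z^{(n)}$ and $(X,Y)$ tends to zero. Strassen's theorem gives a coupling whose Skorokhod distance tends to zero in probability. Since the processes $(X,Y)$ are tight in the space of continuous functions, so does the uniform distance. For the first coordinate alone, this argument uses only the uniform integrability of the $\xi_i^2$.\hfill$\Box$\\

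\noindent\textbf{Proof of Proposition \ref{expansion}:} The life time of $\Phi^{(n)}$ across $nc_i$ is at most $\zeta_i(nc_i)+\zeta_{i+1}(nc_i)$. Therefore
\begin{equation}\label{window}
nh\hat q_j=\sum_{e_l\in nI_j}\eta_l^2-\eta_{\rm last}^2+O(\Omega_2),
\end{equation}
where $\eta_{\rm last}$ belongs to the last event in $nI_j$. By Lemma \ref{mart}, $X_j^{(n)}$ is the increment of $Z_1^{(n)}$ over $I_j$ up to $o_P(1)$, and $Y_j^{(n)}=o_P(\sqrt n)$.

Let $nh\hat\ell_j$ be the distance between the first and the last event in $nI_j$. No stretch without events is longer than $\eta^*+\Omega_1$, so $\hat\ell_j=1+o_P(n^{-1/2})$. With $\epsilon_n:=1/(nh)$, the definitions of the empirical mean and variance give
\begin{equation}\label{exact}
\frac{\hat\sigma_j^2}{\hat\mu_j^3}=\frac{\hat\lambda_j-\epsilon_n}{\hat\lambda_j-2\epsilon_n}\,V\Big(\frac{\hat\lambda_j-\epsilon_n}{\hat\ell_j},\frac{\hat q_j}{\hat\ell_j}\Big)=V(\hat\lambda_j,\hat q_j)+o_P(n^{-1/2}).
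\end{equation}
Now (\ref{expw}) follows from
\[ V(\hat\lambda_j,\hat q_j)-V(\bar\lambda_j,\bar q_j)=\bar\lambda_j^2(\hat q_j-\bar q_j)+\big(\hat q_j(\hat\lambda_j+\bar\lambda_j)-1\big)(\hat\lambda_j-\bar\lambda_j). \]
In particular $\hat w=w+o_P(1)$. Next,
\[ G^{(n)}=\frac{\sqrt{nh}\,d}{\hat w}+\frac{X^{(n)}_{ri}-X^{(n)}_{le}}{\sqrt h\,\hat w}
\qquad\text{and}\qquad
\frac1{\hat w}-\frac1w=-\frac{\hat w^2-w^2}{w\hat w(w+\hat w)}. \]
The first identity gives (\ref{random}). Both together with (\ref{expw}) give (\ref{expG}). The expansions used $\bar q_j$ only through $\hat q_j-\bar q_j=o_P(1)$, which proves the last assertion.\hfill$\Box$\\

\noindent\textbf{Proof of Theorem \ref{gauss}:} By (\ref{window}) and Lemma \ref{mart}, $(X_j^{(n)},Y_j^{(n)})$ is the increment of $Z^{(n)}$ over $I_j$ up to $o_P(1)$, and $Z^{(n)}\sim(X,Y)$. The coefficients in (\ref{LK}) are bounded, so the claim follows from (\ref{expG}).\hfill$\Box$\\

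We record a consequence of (\ref{exact}) for later use. Put $\hat\theta:=(\hat\lambda_j,\hat q_j,\hat\ell_j)_j$ and $\bar\theta:=(\bar\lambda_j,\bar q_j,1)_j$. With probability tending to one,
\begin{equation}\label{smooth}
G^{(n)}=\sqrt{nh}\,F(\hat\theta,\epsilon_n),\qquad\text{and}\qquad\|\hat\theta-\bar\theta\|=o_P(1).
\end{equation}
Here $F$ is a fixed function, smooth near the points $(\bar\theta,0)$. At these points $F=d/w$ and $\partial F/\partial q_j=-d\bar\lambda_j^2/(2w^3)$.

\subsection{Proof of Theorem \ref{stable}}\label{app:stable}
Outline: We first transfer any limit of the sums of squared life times to $G^{(n)}$, and then compute this limit under $(A_\alpha)$.

We use the following classical criterion (\citealp[sections XVII.2 and XVII.7]{Feller1971}; \citealp[Theorem 16.14]{Kallenberg2002}). Let $\chi_{n,l}$ be i.i.d.\ copies of $\chi_n\ge0$, where $n(\E\chi_n)^2\to0$. The sums $\sum_{l\le n}\chi_{n,l}$ converge in law after some centering if and only if the measures $n(y^2\wedge1)P(\chi_n\in dy)$ converge weakly on $[0,\infty)$ to a finite measure $M$. In that case $\sum_{l\le nx}(\chi_{n,l}-\E[\chi_n\wedge1])$, $x\ge0$, converges in Skorokhod topology to the L\'evy process with exponent
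\[ \psi_M(\theta):=\int_{[0,\infty)}\frac{e^{\mathrm i\theta y}-1-\mathrm i\theta(y\wedge1)}{y^2\wedge1}\,M(dy), \]
the integrand being $-\theta^2/2$ at zero. This criterion and the next lemma also apply along subsequences.

\begin{lemm}\label{transfer}
In a fixed model let $\beta_n\to\infty$ and $B_n:=\beta_n\sqrt n$. Suppose that for each $i$
\[ M_{i,n}(dy):=n(y^2\wedge1)P(\xi_i^2/B_n\in dy) \]
converges weakly to $M_i$. Let $g^{(n)}$ be $\Delta\Lambda^{(n)}$ computed from $q_i^{(n)}=\lambda_i\E[\xi_i^2\wedge B_n]$. Let $Y$ have independent increments, with exponent $\lambda_i\psi_{M_i}$ per unit time in section $i$. Then $(G^{(n)}-g^{(n)})/\beta_n\to\Delta K[0,Y]$ in finite dimensional distributions. If all $M_i$ are concentrated at zero, this holds in the sense of $\sim$.
\end{lemm}

\noindent\textbf{Proof:} Let $\xi_{i,1},\xi_{i,2},\dots$ be the life times of $\Phi_i$ following its first event after $nc_{i-1}$. These are independent i.i.d.\ sequences. By the criterion, the processes
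\[ S_i^{(n)}(x):=B_n^{-1}\sum_{l\le nx}\big(\xi_{i,l}^2-\E[\xi_i^2\wedge B_n]\big) \]
converge jointly to independent L\'evy processes $S_i$ with exponents $\psi_{M_i}$. Lemma \ref{mart} gives $N_i(u)=n\lambda_it_i(u)+O_P(\sqrt n)$ uniformly in $u$. Hence, uniformly,
\[ B_n^{-1}\Big(\sum_{e_l\le nu}\eta_l^2-n\int_0^uq^{(n)}\Big)=\sum_iS_i^{(n)}(N_i(u)/n)+o_P(1). \]
The $S_i$ have no fixed discontinuities. So the finite dimensional distributions of the right side converge to those of $Y(u)=\sum_iS_i(\lambda_it_i(u))$. For fixed $(h,t)$, the last two terms in (\ref{window}) are $O_P(1)$ by (\ref{cover}). Thus the $Y_j^{(n)}/\beta_n$, computed from $q^{(n)}$, converge jointly to the increments of $Y$. Dividing (\ref{expG}) by $\beta_n$ gives the first claim.

If the $M_i$ are concentrated at zero, the $S_i$ are continuous. Then $(\eta^*)^2=o_P(B_n)$, and in a Skorokhod representation all these convergences are uniform.\hfill$\Box$\\

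\noindent\textbf{Proof of Theorem \ref{stable}:} Take $B_n=b_n$. By $(A_\alpha)$, for $z>0$,
\[ \int_0^znP(\xi_i^4>b_n^2u)\,du=\frac{H_i(b_n\sqrt z)}{H(b_n)}\longrightarrow\pi_iz^{1-\alpha/2}. \]
These functions of $z$ are concave, so their derivatives converge as well:
\begin{equation}\label{tails}
nP(\xi_i^2>b_ny)\longrightarrow\pi_i(1-\alpha/2)\,y^{-\alpha},\qquad y>0.
\end{equation}
The total mass of $M_{i,n}$ is $H_i(b_n)/H(b_n)\to\pi_i$. Hence $M_{i,n}\to\pi_iM$, where $M$ is the unit mass at zero for $\alpha=2$, and the probability measure $\frac12\alpha(2-\alpha)(y^2\wedge1)y^{-\alpha-1}dy$ otherwise. Since $\psi_M$ is the exponent of $S$, Lemma \ref{transfer} gives the first claim.

Let $\alpha>1$. For $y\ge1$ and small $\varepsilon>0$, Potter's bound for regularly varying functions gives
\[ nP(\xi_i^2>b_ny)\le\frac{H(b_ny)}{y^2H(b_n)}\le Cy^{-\alpha+\varepsilon}. \]
By dominated convergence,
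\[ \frac n{b_n}\big(\E\xi_i^2-\E[\xi_i^2\wedge b_n]\big)=\int_1^\infty nP(\xi_i^2>b_ny)\,dy\longrightarrow\pi_i\E S(1). \]
So centering at $q_i$ in the proof of Lemma \ref{transfer} replaces $Y$ by $Y-\E Y$. For $\alpha=2$ we have $\E Y=0$, and the uniform statement of the lemma applies.\hfill$\Box$

\subsection{Proof of Theorem \ref{converse}}\label{app:converse}
Outline: Tightness at the change points forces tightness of the sums of squares in every section. The joint law of $G^{(n)}$ at two nearby times then identifies their limits section by section. We call a sequence shift tight if it is tight after subtracting constants. Medians may be used as these constants.

\medskip\noindent\underline{Derivation of (a):}\\
Suppose more generally that $G^{(n)}_{c_i}/\beta_n$ is shift tight along a subsequence, with $\beta_n\ge1$, and put $B_n=\beta_n\sqrt n$. At $t=c_i$ we have $G^{(n)}=\sqrt{nh}\,d/\hat w+O_P(1)$ with $d\ne0$. So $\sqrt n/(\beta_n\hat w)$ is shift tight. Both $1/\hat w$ and its medians tend to $1/w$, and $x\mapsto x^{-2}$ is Lipschitz near $1/w$. Hence $\sqrt n\,\hat w^2/\beta_n$ is shift tight. By (\ref{expw}), so is
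\[ nh\big(\lambda_i^2\hat q_{le}+\lambda_{i+1}^2\hat q_{ri}\big)/B_n. \]
In (\ref{window}), the limits of summation are within $O_P(\sqrt n)$ of deterministic indices. By Markov's inequality, replacing them by these indices changes the sums by $O_P(\sqrt n)$. We obtain two independent sums, of $n\lambda_ih+O(1)$ copies of $\xi_i^2$ and of $n\lambda_{i+1}h+O(1)$ copies of $\xi_{i+1}^2$.

Let $\varphi_i$ be the characteristic function of $\xi_i^2$. The moduli of the characteristic functions of a shift tight sequence are equicontinuous at zero. Therefore, along the subsequence,
\begin{equation}\label{equi}
\lim_{\theta\to0}\sup_n\,n\big(1-|\varphi_i(\theta/B_n)|^2\big)=0,
\end{equation}
and likewise for $i+1$. For $\beta_n=1$, Fatou's lemma applied to (\ref{equi}) shows that the symmetrization of $\xi_i^2$ has finite variance. This proves (a). In general, (\ref{equi}) implies tightness of the symmetrization of $B_n^{-1}\sum_{l\le n}\xi_{i,l}^2$, so these sums are shift tight.

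\medskip\noindent\underline{Derivation of (b):}\\
Assume that some fourth moment is infinite. Then $\beta_n\to\infty$ by (a), and the sums above are shift tight in all sections. By the criterion in Appendix \ref{app:stable}, every subsequence has a further subsequence along which $M_{i,n}\to M_i$ for all $i$. By Lemma \ref{transfer}, the assumed limit has the finite dimensional distributions of $\Delta K[0,Y]$, up to deterministic shifts. In particular, not all $M_i$ vanish.

We show that the $M_i$ do not depend on the subsequence. Let $c=c_i$ and $\lambda_i<\lambda_{i+1}$, the other case being its mirror image. Take $t=c-\varepsilon$ with $0<\varepsilon<h$ and $t-h>c_{i-1}$. Let $r\in(\lambda_i,\lambda_{i+1})$ be the value of $\bar\lambda_{ri}$ at $t$. Since $d\neq0$ at $t$ and $c$, the assumed limit determines the law of $(R_t,R_c)$ up to a shift, where $R:=\sum_j\bar\lambda_j^2Y_j$. This vector is a sum of independent increments of $Y$ with the following coefficients:
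\[
\begin{array}{c|c|c|c|c}
(t-h,c-h]&(c-h,t]&(t,c]&(c,t+h]&(t+h,c+h]\\\hline
(\lambda_i^2,0)&(\lambda_i^2,\lambda_i^2)&(r^2,\lambda_i^2)&(r^2,\lambda_{i+1}^2)&(0,\lambda_{i+1}^2)
\end{array}
\]
Only the first and the last interval contribute L\'evy measure on the two coordinate axes. This determines $M_i$ and $M_{i+1}$ on $(0,\infty)$. Put $\rho_i:=\lambda_i^5M_i(\{0\})$. The Gaussian component of $(R_t,R_c)$ has second variance $h(\rho_i+\rho_{i+1})$ and covariance
\[ \big(h-\varepsilon+\varepsilon r^2/\lambda_i^2\big)\rho_i+(h-\varepsilon)\big(r^2/\lambda_{i+1}^2\big)\rho_{i+1}. \]
The first coefficient exceeds $h$ and the second is smaller than $h$. So $\rho_i$ and $\rho_{i+1}$ are determined too. Consequently $M_{i,n}\to M_i$ along the full sequence, and for $x>0$
\[ \frac{nH_i(B_nx)}{B_n^2}=\int\frac{y^2\wedge x^2}{y^2\wedge1}\,M_{i,n}(dy)\longrightarrow f_i(x):=\int\frac{y^2\wedge x^2}{y^2\wedge1}\,M_i(dy). \]
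The integrand is read as $1$ at zero, and $\sum_if_i(x)\in(0,\infty)$.

If $U$ is monotone, $B_n\to\infty$, and $nU(B_nx)$ has a finite positive limit for every $x>0$, then $U$ is regularly varying \citep[section VIII.8, Lemma 3]{Feller1971}. Apply this to $U(x)=H(x)/x^2$ and call the index $-\alpha$. As $H$ is nondecreasing and $H(x)=o(x)$, we have $\alpha\in[1,2]$. Since $nU(B_n)$ has a positive limit and $nU(b_n)=1$, it follows that $B_{n+1}/B_n\to1$ and that $B_n/b_n=\beta_n/a_n$ has a finite positive limit. Finally, $H_i(B_n)/H(B_n)$ converges. Because $H_i(x)$ is nondecreasing and $H_i(x)/x^2$ is nonincreasing, this convergence extends from the sequence $B_n$ to $x\to\infty$. Thus $(A_\alpha)$ holds.

\medskip\noindent\underline{Derivation of (c):}\\
Suppose that $(A_\alpha)$ holds with $\alpha<2$, so that $\beta_n$ is of order $a_n$. Choose $i$ with $\pi_i>0$. Choose an open interval $J\subset\tau_h\cap(c_{i-1},c_i)$ close to a change point, on which $|d|$ is bounded away from zero. Let $J'\subset J$ be a compact interval of positive length, and let $\delta\in(0,1)$.

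Consider the first $\lceil2\lambda_{i'}Tn\rceil$ variables $\xi_{i',l}^2$ of every section $i'$. Let $E_n$ be the event that exactly one of all these variables exceeds $\delta b_n$, and that this one belongs to section $i$, exceeds $b_n$ and has its index in $n\lambda_i(J'-c_{i-1})$. By (\ref{tails}) and the Poisson limit theorem, $P(E_n)$ has a positive limit.

On $E_n$, apart from an event of vanishing probability, the exceptional life time extends from $nu_1$ to $nu_2$ with $u_1<u_2$ in $J$, and all other life times of $\Phi^{(n)}$ have squares at most $\delta b_n$. Also $u_2-u_1\le\eta^*/n=o_P(1)$. The exceptional life time leaves the right window half at $t=u_1$ and enters the left half at $t=u_2$. At any time, at most one life time enters and at most one leaves each half.

Apply the mean value theorem to (\ref{smooth}). The jumps of $\hat\lambda_j$ and $\hat\ell_j$ contribute $o_P(1)$, and the derivatives $\partial F/\partial q_j$ are bounded and bounded away from zero on $J$. So $G^{(n)}$ jumps by at least $(C^{-1}-C\delta)a_n-o_P(1)$ in absolute value at both $u_1$ and $u_2$, with $C$ independent of $\delta$. Fix $\delta$ small. With probability bounded away from zero, $(G^{(n)}-\gamma^{(n)})/\beta_n$ then has two jumps of size bounded below whose distance tends to zero. This contradicts tightness in $D[h,T-h]$.

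\medskip\noindent\underline{Derivation of (d):}\\
Suppose that the convergence holds. By (a) all fourth moments are finite. By Theorem \ref{gauss}, $L+K$ and $L$ then have the same covariance on $\tau_h$. Near $c=c_1$ only the first two sections matter. Extend them to half-lines, and define $L$ and $K$ by (\ref{LK}) for all $t=c-h+xh$, $x\in[0,1]$. On the triangle $0\le x\le x'\le1$, the overlaps of the window halves within each section have lengths affine in $(x,x')$. So both covariance functions are real analytic there. They agree near $(1,1)$ and hence on the whole triangle.

Since $K_{c-h}=0$, we conclude that $\Cov(L_{c-h},K_{c-h+xh})=0$ for all $x$. For $x\in(0,1]$ we have $d\ne0$, and this equation reads
\[ (2x-1)\,\Pi(0)+(1-x)\,\Pi(x)=0,\qquad \Pi(x):=(2\bar q_{ri}\bar\lambda_{ri}-1)\kappa_1+\bar\lambda_{ri}^2(\Sigma_1)_{12}, \]
where $\bar\lambda_{ri}=(1-x)\lambda_1+x\lambda_2$ and $\bar q_{ri}=(1-x)q_1+xq_2$. Taking $x=1$ gives $\Pi(0)=0$, so the polynomial $\Pi$ vanishes identically. But $\lambda_1\ne\lambda_2$, so $\bar\lambda_{ri}=0$ for some real $x$. There $\Pi(x)=-\kappa_1\neq0$, a contradiction.\hfill$\Box$

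\subsection{Proof of Theorem \ref{tip}(b)}\label{app:tip}
Outline: Moving the window away from $c$ changes only life times near three points. A law of large numbers at these points shows that the slope of the fin dominates.

Fix $u\in\{c-h,c,c+h\}$. The life time of $\Phi^{(n)}$ covering $nu$ is $O_P(1)$ by (\ref{cover}). List the further life times outward from $nu$, to the right or to the left, within the adjacent section. To the right they form an initial piece of an i.i.d.\ sequence. To the left the same holds in law. Indeed, the event that $\Phi_i$ has completed exactly $\nu$ life times by time $nu$ is invariant under reversing these $\nu$ life times.

Let $\varepsilon>0$ be small. By the strong law of large numbers, the sum of the first $l$ listed life times and the sum of their squares differ from $l\mu_i$ and $l\E\xi_i^2$ by at most $\varepsilon l+O_P(1)$, simultaneously for all $l$. Consider a stretch of length $z\le nh/2$ starting at $nu$. Its number of events, the sum of its life times and the sum of their squares then differ from $\lambda_iz$, $z$ and $q_iz$ by at most $C\varepsilon z+O_P(1)$. This holds whether or not the life times overlapping its ends are counted. Consequently, uniformly for $|t-c|\le h/2$,
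\[ \big|(\hat\theta_t-\hat\theta_c)-(\bar\theta_t-\bar\theta_c)\big|\le C\varepsilon|t-c|+O_P(1/n). \]
Now integrate the gradient of $F$ in (\ref{smooth}) along the segments from $\hat\theta_c$ to $\hat\theta_t$ and from $\bar\theta_c$ to $\bar\theta_t$. The two gradients differ by $o_P(1)$ uniformly, and $\bar\theta$ is Lipschitz in $t$. With $f=d/w$ we obtain
\[ \Big|\frac{G_t^{(n)}-G_c^{(n)}}{\sqrt{nh}}-\big(f(t)-f(c)\big)\Big|\le\big(C\varepsilon+o_P(1)\big)|t-c|+O_P(1/n). \]
For $\Theta>0$, equation (\ref{cubic}) and its counterpart on $[c,c+h]$ give $f(t)-f(c)\le-3\delta|t-c|$ for some $\delta>0$. Choose $\varepsilon$ with $C\varepsilon\le\delta$. With probability tending to one,
\[ \frac{G_t^{(n)}-G_c^{(n)}}{\sqrt{nh}}\le-\delta|t-c|+O_P(1/n)\qquad\text{for all }|t-c|\le h/2. \]
By part (a), with probability tending to one $\hat c$ lies in this range and $G^{(n)}_{\hat c}\ge G_c^{(n)}>0$. Inserting $t=\hat c$ yields $|\hat c-c|=O_P(1/n)$ and $0\le G_{\hat c}^{(n)}-G_c^{(n)}=O_P(n^{-1/2})$.\hfill$\Box$

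\end{document}
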